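# Optimal Simple-Regret Exponents for Decentralized Boltzmann Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen et al. (2026) state a simple regret bound $C\exp(-kT/\log T)$ for Coordinated Boltzmann MCTS (CB-MCTS), assuming that the payoffs seen by each agent settle down. We give a decentralized Boltzmann planner that achieves $C\exp(-kT)$ without that assumption, and we determine the best exponent. With $L$ plans per agent, the probability that some agent has regret above $\varepsilon$ is at most $3\exp(-c\varepsilon^2T/(L+\log^2(2G/\varepsilon)))$ after a polynomial burn-in, where $G$ bounds the range of the objective. The planner knows neither $\varepsilon$ nor $T$. When $L\ge\log^2(2G/\varepsilon)$, no algorithm, even a centralized one, improves this worst-case exponent by more than a universal factor. For large trees we also characterize, up to a universal factor, the exponents attainable simultaneously against deviations by $1,2,\dots,N$ agents.

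## 1 Introduction

In decentralized Monte Carlo Tree Search, each of $N$ agents searches its own tree and exchanges a few plans with its teammates (Best et al. 2019). CB-MCTS (Nguyen et al. 2026) adds Boltzmann selection to this scheme. Its main guarantee, Theorem 2 of that paper, is $\mathbb E[r_T]\le C\exp(-kT/\log T)$ with unspecified constants. The analysis views each agent as a bandit learner, and assumes that its payoff distributions change finitely often and that their means converge. Convergence of the team is thus part of the hypothesis.

The rate $\exp(-kT)$ is known for one agent (Feldman and Domshlak 2014; Painter et al. 2023). A team can reach it in two standard ways, each at a cost in $k$. The first treats every joint plan as an arm (Bubeck, Munos, and Stoltz 2011; Xu, Nguyen, and Chang 2026), which makes $k$ exponentially small in $N$. The second is noisy hill climbing (Greiner 1996; T. Nguyen et al. 2019). It pays for confidence at every step, which divides $k$ by the length of the improvement path. At a known tolerance $\varepsilon$, this gives an exponent of order $\varepsilon^3/L$.

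This paper introduces *Self-Annealing Boltzmann MCTS* (SB-MCTS), whose exponent has order $\varepsilon^2/L$ at all tolerances at once, down to tolerances exponentially small in $\sqrt L$. This is the best that one agent could do with its teammates frozen. We prove a matching lower bound, and we extend both bounds to coalitions, including regret against the optimal joint plan. We also show that the algorithm had to change: with stochastic payoffs and a fixed discount, the regret of CB-MCTS need not tend to zero.

Two ingredients come from earlier work. Tests of doubling length with slowly moving thresholds are due to Grossman and Moshkovitz (2016). Gong and Sellke (2023) analyzed them by supermartingales and showed that their squared-logarithmic loss is unavoidable for infinite-armed bandits. Estimating a log-sum-exp value by Boltzmann sampling is due to Xiao et al. (2019). Our contribution is a large-deviation bound for such an estimate, which turns the squared logarithm from a factor into an additive term, together with a temperature rule that makes knowledge of $\varepsilon$ unnecessary.

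## 2 Problem Statement

The plans of agent $n$ are the leaves of its search tree. After duplicating leaves if necessary, each agent has $L\ge2$ plans, so there are $K=L^N$ joint plans $a=(a^1,\dots,a^N)$. The objective $g$ is arbitrary, and ties are allowed. The agents know a number $G\ge1$ with $\max g-\min g\le G$.

In one iteration, each agent may call a simulator twice. Agents may broadcast between iterations. Every call returns a fresh independent sample in $[0,1]$, of one of two types.

- *Marginal feedback* has mean $g(a^n,a^{-n})-g(a^{-n})$, as in CB-MCTS. Here $G=N$ is valid.
- *Utility feedback* has mean $g(a)$. Here $G=1$ is valid.

Subtracting two calls gives a *comparison* of $b$ with $a$: a sample in $[-1,1]$ with mean $g(b)-g(a)$. Under marginal feedback, $a$ and $b$ may differ in only one agent's plan.

**Definition 1.** Let $d(a,b)$ count the agents whose plans differ. The *$s$-regret* of $a$ is
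$$r^s(a)=\max\{g(b)-g(a):d(a,b)\le s\}.$$
We write $r^s_T=r^s(a_T)$, where $a_T$ is the joint plan recommended after $T$ iterations.

Thus $r^1$ is the largest simple regret of any agent in its own tree, given its teammates' plans. It corresponds to the per-agent regret in the proof of Nguyen et al. (2026). At the other extreme, $r^N$ is the regret against the optimal joint plan. We bound both.

**Lemma 1.** *Fix the parameters of CB-MCTS, including a discount $\gamma<1$, the size of the communicated subset, and any schedules $\alpha,\beta$. There is a one-agent problem with i.i.d. Bernoulli payoffs on which $\liminf_T\mathbb E[r^1_T]>0$.*

The CB-MCTS bound therefore fails as stated for stochastic payoffs, which are the model used in its proof. That proof inserts an upper bound on a number of pulls into an expression that decreases in that number.

The next result limits every algorithm. Let $K_s=\binom Ns(L-1)^s$ be the number of joint plans at distance $s$ from a given one.

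**Theorem 1.** *Let $0<\varepsilon\le1/8$. Let $\mathbb P_b$ denote Bernoulli utility feedback with $g=\frac12+2\varepsilon\mathbf 1_{\{b\}}$. For any algorithm, possibly centralized and given $\varepsilon$ and $T$, put*
$$k_s=\min_b\ \liminf_{T\to\infty}-\tfrac1T\log\mathbb P_b(r^s_T>\varepsilon).$$
*Then $k_1\ge\dots\ge k_N$ and*
$$\sum_{s=1}^N K_sk_s\le40N\varepsilon^2.$$
*In particular, $k_1\le40\varepsilon^2/(L-1)$ and $k_N\le40N\varepsilon^2/(K-1)$.*

Setting $g=0$ on incomplete teams gives the same bound for marginal feedback. All proofs appear in the Appendix.

## 3 Self-Annealing Boltzmann MCTS

### 3.1 Distributed Search with Restarted Estimates

To examine a joint plan $a$, the agents divide its alternatives into *groups*. A group $\Gamma$ is a set of at most $L$ joint plans that contains $a$. It has an owner and a *share* $p_\Gamma>0$, and each agent's shares sum to at most 1. The groups and shares are a fixed function of $a$.

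By *default*, agent $n$ owns one group of share 1, namely its own leaves played against $a^{-n}$. Other groups are needed only for Theorem 3. Define the scaled gains and their maximum by
$$x_\Gamma(b)=\sqrt{p_\Gamma}\,\bigl(g(b)-g(a)\bigr),\qquad R(a)=\max_{\Gamma}\max_{b\in\Gamma}x_\Gamma(b)\in[0,1].$$
With the default groups, $R=r^1$.

A *sweep* of $\Gamma$, with length $m>0$ and distribution $\pi$, compares each $b\in\Gamma$ with $a$ exactly $\lfloor p_\Gamma m\pi(b)\rfloor$ times. Its estimate $\hat x(b)$ is $\sqrt{p_\Gamma}$ times the average result. Empty averages are 0, and samples are never reused. The team can sweep all groups within $m$ iterations.

A *probe* of length $m$, defined in Section 3.2, takes at most $4m$ iterations. It returns a smoothed estimate $\hat S$ of $R(a)$, a proposed plan $b$, and an estimate $\hat y$ of $g(b)-g(a)$.

**Algorithm 1 (SB-MCTS).** Start from any joint plan $a$. For $i=1,2,\dots$, put $M=2^i$ and run the following phase, idling if needed so that it lasts exactly $17M$ iterations.

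1. Sweep every group of $a$ uniformly with length $M$. Let $\theta$ be one eighth of the largest estimate. If $\theta^3M<1$, end the phase.
2. Put $J=\lceil\log_2(4G/\theta)\rceil$ and $m_j=2^{j-J}M$ for $0\le j\le J$. Set $a'\leftarrow a$ and $j\leftarrow0$.
3. If a further probe of length $m_j$ would bring the total length of this phase's probes above $4M$, end the phase. Otherwise probe $a'$ with length $m_j$.
4. If $\hat S>(2+j/J)\theta$, the probe *fails*. Set $a'\leftarrow b$ if $\hat y>0$. In either case set $j\leftarrow0$ and go to step 3.
5. Otherwise the probe *passes*. If $j<J$, increase $j$ by one and go to step 3. If $j=J$, *accept*: set $a\leftarrow a'$ and end the phase.

The recommendation is the value of $a$ at the end of the last complete phase.

### 3.2 Boltzmann Selection Policy

The temperature of a phase is $\alpha=\theta/\log L$, so it follows the team's estimate of its own regret. For $x\in\mathbb R^\Gamma$, let
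$$F(x)=\alpha\log\sum_{b\in\Gamma}e^{x(b)/\alpha},\qquad \rho_x(b)=e^{(x(b)-F(x))/\alpha}.$$
Then $\max x\le F(x)\le\max x+\theta$.

On an agent's tree, $\rho_x$ is the policy that descends to child $j$ with probability proportional to $\exp((\bar X_j+\alpha\mathcal H_j)/\alpha)$. Here $\bar X_j$ and $\mathcal H_j$ are the mean value and entropy of the same policy below $j$. This is the form of the CB-MCTS rule with $\beta=\alpha$.

A probe of length $m$ sweeps each group three times with length $m$. The sweeps give estimates $\hat x_1,\hat x_2,\hat x_3$ and use
$$\pi_1=\frac1{|\Gamma|},\qquad \pi_{k+1}=\frac12\rho_{\hat x_k}+\frac1{2|\Gamma|}\quad(k=1,2).$$
One round of broadcasts then determines $\hat S=\max_\Gamma F(\hat x_3)$ and a plan $b$ that maximizes $\hat x_3$ over all groups. Finally, the owner of that group compares $b$ with the probed plan $\lfloor m\rfloor$ more times and broadcasts the average $\hat y$.

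### 3.3 Simple Regret Analysis

The main risk is a plan that passes short probes and then fails a long one, wasting the budget. Since the thresholds rise, this requires an estimation error of order $\theta/J$. Uniform estimation of the largest gain would give an exponent of order $\theta^2/(LJ^2)$ for that error. Boltzmann estimation of $F$ gives $\theta^2/(L+J^2)$.

For $0<\varepsilon\le1$, put $J_\varepsilon=\lceil\log_2(40G/\varepsilon)\rceil$.

**Theorem 2.** *Run SB-MCTS with the default groups under either type of feedback. For every $g$, every $\varepsilon\in(0,1]$, and every $T$ with*
$$T\ge10^8\,GL\,\varepsilon^{-3}(J_\varepsilon+\log L)^2\log(2NT),\tag{1}$$
*we have*
$$\mathbb P(r^1_T>\varepsilon)\le3\exp\left(-\frac{10^{-8}\,\varepsilon^2\,T}{L+J_\varepsilon^2}\right).\tag{2}$$
*In particular, if $\Delta$ is the least positive value of $r^1$, then for some $C$ and all $T$,*
$$\mathbb E[r^1_T]\le C e^{-kT},\qquad k=\frac{10^{-8}\Delta^2}{4(L+J_{\Delta/2}^2)}.$$
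*Each agent stores $O(L)$ numbers and $O(1)$ joint plans. The team uses $O(GT^{1/3})$ rounds of broadcasts.*

By Theorem 1, the exponent in (2) is optimal up to a universal factor whenever $\varepsilon\le1/8$ and $L\ge J_\varepsilon^2$. In that regime, confidence $1-\delta$ takes
$$\tilde O(GL/\varepsilon^3)+O\bigl(L\varepsilon^{-2}\log(1/\delta)\bigr)$$
iterations. The first term does not depend on $\delta$. The second depends neither on $N$ nor on the length of the improvement path.

Other groups give guarantees for larger deviations. They require that agents can simulate their teammates' plans.

**Theorem 3.** *Assume utility feedback. Let $\kappa_1\ge\dots\ge\kappa_N\ge0$ satisfy $\sum_sK_s\kappa_s\le N$. There is a choice of groups, independent of $g$, $\varepsilon$ and $T$, such that for every $g$, $s$ and $\varepsilon\in(0,1]$, and all sufficiently large $T$,*
$$\mathbb P(r^s_T>\varepsilon)\le3\exp\left(-10^{-9}\,\frac{L}{L+J_*^2}\,\kappa_s\varepsilon^2T\right),\qquad J_*=\left\lceil\log_2\frac{80\sqrt K}{\varepsilon}\right\rceil .$$

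For $\varepsilon\le 1/8$ and $L\ge J_*^2$, Theorems 1 and 3 identify the attainable worst-case exponents up to a universal factor. They are the nonincreasing vectors with $\sum_sK_sk_s\lesssim N\varepsilon^2$.

For example, take $\kappa_1=1/(2(L-1))$ and $\kappa_s=N/(2K)$ for $s\ge2$. The regret against the optimal joint plan then satisfies $\mathbb E[r^N_T]\le Ce^{-kT}$ for every $g$ and $L$, with instance-dependent $C,k>0$. When $L\ge J_*^2$, the same run attains both optimal orders, $\varepsilon^2/L$ for $r^1$ and $N\varepsilon^2/K$ for $r^N$.

## 4 Consequences for Benchmark Problems

Theorem 1 shows that the exponent for $r^N$ must in general be exponentially small in $N$. Two problems studied empirically by Nguyen et al. (2026) admit team-level guarantees without this loss.

### 4.1 D-chain Problem

All agents share a chain of depth $D$ with $A\ge2$ actions per level, so $L=(A-1)D+1$. Leaf rewards are multiples of $1/D$ in $[0,1]$, and each occupied leaf is counted once. Marginal feedback may be noisy.

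**Corollary 1.** *After $\tilde O(NAD^4)$ iterations, SB-MCTS with the default groups recommends an optimal joint plan except with probability*
$$3\exp\left(-\frac{cT}{D^2\,(AD+\log^2(2ND))}\right),$$
*where $c>0$ is universal.*

### 4.2 Coverage Problems

The oil rig objective is a monotone submodular function of the set of chosen plans, with $g(\emptyset)=0$. Consider any such $g$, and let $g^*$ be its maximum over joint plans. Suppose that marginal feedback is available against any subset of teammates.

Modify each comparison as follows. Draw $q\in[0,1]$ with density $e^q/(e-1)$, and keep each teammate independently with probability $q$. This samples differences of the potential of Filmus and Ward (2014).

**Corollary 2.** *With these comparisons, the default groups and $G=N$, condition (1) implies that*
$$g(a_T)\ge(1-1/e)(g^*-N\varepsilon),$$
*except with probability at most the right side of (2).*

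## 5 Conclusion

Decentralized Boltzmann planning can achieve exponentially decaying simple regret, and for large trees coordination costs only a constant factor in the exponent of per-agent regret. We do not know whether the additive term $J_\varepsilon^2$ is necessary for small trees. The results are theoretical: the constants are not optimized, each agent expands its whole tree, and broadcasts are assumed reliable.

## Appendix: Technical Results

The appendix proceeds in three steps:

- We summarize all estimation errors of a run by one random variable $Z$.
- We show that $Z$ has an exponential tail, and that small $Z$ forces small regret.
- We prove the statements of the main text in order.

The only external probabilistic result used is Hoeffding's inequality: an average of $n$ independent samples in $[-1,1]$ deviates from its mean by at least $y$ with probability at most $2e^{-ny^2/2}$.

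### Notation

Fix $T$ and any choice of groups. Let $I$ be the number of phases complete by time $T$, and put $h=2\sqrt{\log(2NT)}>1$.

Every estimate is $\sqrt p$ times an average of $\lfloor pt\rfloor$ comparisons. In a sweep, $p=p_\Gamma$ and $t=m\pi(b)$. For $\hat y$, we have $p=1$ and $t=m$. If the estimate has error $u$, define its *cost* to be
$$z=\bigl(\sqrt t\,|u|-h\bigr)_+^2 .$$
Let $Z$ be the total cost of all estimates in phases $1,\dots,I$.

Consider a sweep or probe of length $m$ and total cost $\zeta$, and put $\nu=h\sqrt{2L/m}$. Since $t\ge m/(2L)$, each of its errors satisfies
$$|u|\le\nu+\sqrt{2L\zeta/m}.\tag{3}$$
For each of its sweeps, setting $v=\operatorname{sign}(u)(|u|-h/\sqrt t)_+$ gives
$$\|u-v\|_\infty\le\nu,\qquad\sum_b\pi(b)v(b)^2\le\zeta/m.\tag{4}$$
Finally, within a phase, write $S(a)=\max_\Gamma F(x_\Gamma)$ for the quantity that $\hat S$ estimates.

### Preliminary Results

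**Lemma 2.** *For all $y\ge0$, $\mathbb P(Z>y)\le e^{1-y/8}$.*

*Proof.* An estimate with no samples has $pt<1$ and $|u|\le\sqrt p$, so its cost is 0. There are at most $NT$ other estimates. Order them so that the plans and parameters of each are determined by the earlier ones.

Each uses at least $pt/2$ fresh samples. Conditionally on the earlier estimates, Hoeffding's inequality gives
$$\mathbb P(z>y)\le2e^{-(h+\sqrt y)^2/4}\le\frac{e^{-y/4}}{NT}.$$
The conditional mean of $e^{z/8}$ is therefore at most
$$1+\frac1{NT}\int_0^\infty\tfrac18e^{y/8}e^{-y/4}\,dy=1+\frac1{NT}.$$
Pad the list with zeros to length $NT$ and condition successively. This gives $\mathbb E e^{Z/8}\le e$, and Markov's inequality finishes the proof. ∎

The next lemma is the step that needs Boltzmann selection. Individual gains may have errors of order $\sqrt L\,\eta$, yet the error of $\hat S$ has order $\eta$.

**Lemma 3.** *Consider a probe of $a$ with length $m$ and cost $\zeta$, and let $\eta=\sqrt{\zeta/m}$. If $\nu\le\alpha/3$ and $\eta\le\theta/(17\sqrt L)$, then*
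$$|\hat S-S(a)|\le\nu+3\eta .$$

*Proof.* Fix a group and write $x=x_\Gamma$ and $w=\rho_x$. Let $v_1,v_2,v_3$ be the vectors given by (4) for its three sweeps. Sums below run over $\Gamma$.

Since $\pi_k\ge1/(2L)$, we have $\|v_k\|_\infty\le\sqrt{2L}\,\eta\le\theta/12$. With $\alpha=\theta/\log L$, the hypotheses give
$$e^{\|v_k\|_\infty/\alpha}\le L^{1/12},\qquad \frac{L^{1/4}\eta}{\alpha}\le\frac{\log L}{17L^{1/4}}\le\frac4{17e}<0.1.\tag{5}$$

A perturbation of sup norm $d$ changes each Boltzmann probability by a factor of at most $e^{2d/\alpha}$. Since $e^{2\nu/\alpha}\le e^{2/3}<2$,
$$\pi_{k+1}\ge\tfrac12\rho_{\hat x_k}\ge\tfrac14\rho_{x+v_k}\ge\tfrac14L^{-1/6}w\qquad(k=1,2).\tag{6}$$
By (4), it follows that
$$\sum wv_k^2\le4L^{1/6}\eta^2\qquad(k=2,3).\tag{7}$$

Use $e^y\le1+|y|e^{|y|}$, Cauchy–Schwarz, (5) and (7) to obtain
$$\sum we^{\pm v_2/\alpha}\le1+2L^{1/6}\eta/\alpha\le1.2 .$$
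The bound $\pi_3\ge\frac14\rho_{x+v_2}$ from (6) now yields
$$\sum\frac{w^2}{\pi_3}\le4\Bigl(\sum we^{v_2/\alpha}\Bigr)\Bigl(\sum we^{-v_2/\alpha}\Bigr)\le2.4^2 .$$
By Cauchy–Schwarz and (4), $|\sum wv_3|\le2.4\eta$.

We have $F(x+v_3)-F(x)=\alpha\log\sum we^{v_3/\alpha}$. Jensen's inequality bounds this from below. The inequalities $\log y\le y-1$ and $e^y\le1+y+y^2e^{|y|}/2$ bound it from above. Together,
$$0\le F(x+v_3)-F(x)-\sum wv_3\le\frac{L^{1/12}}{2\alpha}\sum wv_3^2\le\frac{2L^{1/4}\eta^2}{\alpha}\le0.2\eta .$$
Since $F$ is 1-Lipschitz in the sup norm, $|F(\hat x_3)-F(x)|\le\nu+2.6\eta$. Taking the maximum over groups proves the claim. ∎

**Lemma 4.** *Consider one of the first $I$ phases, with $\theta>0$, and let $H\ge\max(L,J^2)$. The phase ends by acceptance if*
$$\theta^3M\ge256\,GLh^2(J+\log L)^2\qquad\text{and}\qquad Z\le\frac{\theta^2M}{1300H}.\tag{8}$$

*Proof.* The phase does not end in step 1, because $\theta^3M\ge1$. Also $\theta\le1/8$, so $J\ge1$. The definition of $J$ gives
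$$\frac{\theta M}{8G}\le m_0\le\frac{\theta M}{4G}.$$
By (8), every probe therefore has $\nu\le\theta/(4(J+\log L))$. In particular, $\nu\le\min\{\theta/4,\ \theta/(4J),\ \alpha/3\}$.

Consider any visit to step 3, and let $f$ be the number of probes that have failed so far in the phase. We show that the length limit is not exceeded.

*Number of failures.* A failed probe has $\hat S>2\theta$, so its proposal satisfies $\hat x_3(b)>\theta$. Let $\zeta$ be its cost and put $d=\sqrt{2L\zeta/m_0}$. By (3), all its errors are at most $\theta/4+d$.

- If $d\le\theta/4$, then $x_\Gamma(b)>\theta/2$. Since $p_\Gamma\le1$, we get $g(b)-g(a')>\theta/2$ and hence $\hat y>0$. So $g(a')$ rises by more than $\theta/2$.
- If $d>\theta/4$, all errors are at most $2d$. A move requires $\hat y>0$, so $g(a')$ changes by at least $-2d\ge\theta/2-16d^2/\theta$.

In both cases the change is at least $\theta/2-32L\zeta/(m_0\theta)$. These changes sum to at most $G$, so
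$$fm_0\le\frac{2Gm_0}\theta+\frac{64LZ}{\theta^2}\le\frac M2+\frac{64HZ}{\theta^2}.\tag{9}$$

*Late failures.* An *attempt* is a run of probes with indices $0,1,\dots$ that ends at a failure or at acceptance. All its probes examine the same plan. Suppose an attempt of total cost $\zeta$ fails at index $j\ge1$. Its last two values of $\hat S$ then differ by more than $\theta/J$.

If $\zeta\le\theta^2m_{j-1}/(289H)$, both of these probes have $\eta\le\theta/(17\sqrt H)$. By Lemma 3, both values then lie within
$$\frac\theta{4J}+\frac{3\theta}{17J}<\frac\theta{2J}$$
of $S(a')$, a contradiction. Therefore
$$m_j\le578H\zeta/\theta^2.\tag{10}$$

*Total length.* An attempt ending at index $j$ has total length below $2m_j$. By (8), (9) and (10), the failed attempts have total length at most
$$2\Bigl(fm_0+\frac{578HZ}{\theta^2}\Bigr)\le M+\frac{1284HZ}{\theta^2}\le2M.$$
The current attempt, including its next probe, has length below $2M$. Hence step 3 never ends the phase. Each probe has length at least $m_0$, so the phase terminates, and it must do so by acceptance. ∎

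**Lemma 5.** *For any choice of groups and any $\varepsilon\in(0,1]$, condition (1) implies*
$$\mathbb P(R(a_T)>\varepsilon)\le3\exp\bigl(-10^{-8}\varepsilon^2T/(L+J_\varepsilon^2)\bigr).$$

*Proof.* Put $H=L+J_\varepsilon^2$ and $B=256000\,GLh^2(J_\varepsilon+\log L)^2$. Phase $I+1$ is incomplete, so $2^I>T/68$. Condition (1) then gives $\varepsilon^32^I\ge B$.

Since $8\cdot68\cdot130000<10^8$, Lemma 2 shows that the event
$$Z\le\frac{\varepsilon^22^I}{130000H}$$
fails with at most the stated probability. Assume that it holds.

Let $a_{(i)}$ be the plan held after phase $i$, and put $\varepsilon_i=2^{I-i}\varepsilon$. We prove by induction that $R(a_{(i)})\le\varepsilon_i$ for $0\le i\le I$. The case $i=0$ holds because $R\le1\le2^I\varepsilon$.

Suppose $R(a_{(i-1)})\le2\varepsilon_i$, and let $M=2^i$. Since $\varepsilon_i^qM\ge\varepsilon^q2^I$ for $q\ge1$, and $\varepsilon\le1$,
$$\varepsilon_i^3M\ge B,\qquad\varepsilon_i^2M\ge B,\qquad Z\le\frac{\varepsilon_i^2M}{130000H}.\tag{11}$$
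By (3) and (11), every sweep of length $M$ has all errors at most $\varepsilon_i/8$. In particular,
$$|8\theta-R(a_{(i-1)})|\le\varepsilon_i/8,\qquad\text{so}\qquad\theta\le\tfrac{17}{64}\varepsilon_i .$$

If the phase accepts, its last probe has length $M$ and satisfies $\max\hat x_3\le\hat S\le3\theta$ in every group. Thus $R(a_{(i)})\le3\theta+\varepsilon_i/8<\varepsilon_i$.

If it does not accept, then $a_{(i)}=a_{(i-1)}$. Suppose $R(a_{(i-1)})>\varepsilon_i$. Then $\theta\ge7\varepsilon_i/64\ge\varepsilon_i/10$, so $J\le J_\varepsilon$ and (11) implies (8). Lemma 4 forces acceptance, a contradiction.

This completes the induction, and $i=I$ gives $R(a_T)\le\varepsilon$. ∎

### Proof of Lemma 1

We use three features of CB-MCTS.

- It recommends a member of a subset formed from the leaves of highest discounted mean. The subset was last refreshed at a deterministic time, which tends to infinity with $T$.
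- Its root policy has a uniform component of weight $\min\{1,\epsilon_0/\log(e+N_{\rm root})\}$, where $\epsilon_0>0$ is the exploration parameter.
- Its discounted count satisfies $N_{\rm root}\le1/(1-\gamma)$. The uniform weight is therefore always at least some $\lambda_0>0$.

Take a tree of depth one whose number of leaves $L$ exceeds the subset size by one. One leaf has mean $2/3$, and the others have mean $1/3$. Choose $\tau\ge L$ with $\gamma^\tau/(1-\gamma)<\gamma^{L-1}$.

Consider the $\tau$ iterations before the last refresh. With probability at least $(\lambda_0/(3L))^\tau$, they visit the leaves cyclically, the best leaf always pays 0, and the others always pay 1. On this event, each leaf receives weight at least $\gamma^{L-1}$ from these iterations. That exceeds the total weight of all earlier samples.

The best leaf then has discounted mean below $1/2$, while every other leaf has discounted mean above $1/2$. The best leaf is excluded from the subset. Hence $\mathbb E[r^1_T]\ge\frac13(\lambda_0/(3L))^\tau$ for all large $T$. ∎

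### Proof of Theorem 1

The ordering of the $k_s$ follows from $r^1\le\dots\le r^N$. The rest is a change of measure.

Fix $T$, and let $\mathbb P_0$ correspond to $g\equiv1/2$. The recommendation and the numbers of calls to each joint plan take at most $K(2NT+1)^K$ joint values. So some value $(a,(n_b)_b)$ defines an event $E$ with
$$\mathbb P_0(E)\ge K^{-1}(2NT+1)^{-K}.$$
For each $s$, let $b_s$ minimize $n_b$ among the plans at distance $s$ from $a$. Then $\sum_sK_sn_{b_s}\le2NT$. Under $\mathbb P_{b_s}$, the event $E$ implies $r^s_T=2\varepsilon$.

Let $\Lambda=d\mathbb P_0/d\mathbb P_{b_s}$ on the history. Under $\mathbb P_0$, each call to $b_s$ multiplies $\Lambda$ by a factor with conditional mean
$$\frac12\Bigl(\frac1{1+4\varepsilon}+\frac1{1-4\varepsilon}\Bigr)=\frac1{1-16\varepsilon^2}\le e^{20\varepsilon^2}.$$
Other calls leave $\Lambda$ unchanged. So $\Lambda e^{-20\varepsilon^2n}$, where $n$ is the running number of calls to $b_s$, is a supermartingale. It follows that $\mathbb E_0[\Lambda\mathbf 1_E]\le e^{20\varepsilon^2n_{b_s}}$. By Cauchy–Schwarz,
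$$\mathbb P_0(E)^2\le\mathbb E_0[\Lambda^{-1}\mathbf 1_E]\,\mathbb E_0[\Lambda\mathbf 1_E]\le\mathbb P_{b_s}(E)\,e^{20\varepsilon^2n_{b_s}} .$$
Taking logarithms and summing,
$$\sum_sK_s\min_b\bigl(-\log\mathbb P_b(r^s_T>\varepsilon)\bigr)\le40N\varepsilon^2T+O(\log T).$$
Divide by $T$. The lower limit is superadditive and commutes with a finite minimum, which proves the main inequality. The two special cases follow from $K_1=N(L-1)$ and $\sum_sK_s=K-1$. ∎

### Proof of Theorem 2

With the default groups, $R=r^1$ and every comparison changes at most one agent's plan. Hence (2) is Lemma 5.

Since $r^1\le1$, we have $\mathbb E[r^1_T]\le\mathbb P(r^1_T>\Delta/2)$. Apply (2), and absorb into $C$ the finitely many $T$ that violate (1).

An agent keeps only a constant number of vectors indexed by one group, together with $a$, $a'$ and $b$. A phase that runs probes has $\theta\ge M^{-1/3}$. It therefore runs at most
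$$4M/m_0\le32G/\theta\le32GM^{1/3}$$
probes, each with two rounds of broadcasts. Summing over phases gives $O(GT^{1/3})$ rounds. ∎

### Proof of Theorem 3

Put $\kappa'_s=(\kappa_s+N/K)/2$. This sequence is nonincreasing, and $\sum_sK_s\kappa'_s\le N$.

Given $a$, assign weight $\kappa'_{d(a,b)}$ to each $b\ne a$. List these plans by increasing distance, and cut the list into batches of size $N(L-1)$, the last possibly shorter. Let $q_j$ be the largest weight in batch $j$. Give each agent at most $L-1$ plans of this batch. Together with $a$, they form a group of share $(L-1)q_j/2$.

We have $N(L-1)q_1=K_1\kappa'_1\le N$. For $j\ge2$, the quantity $N(L-1)q_j$ is at most the total weight of batch $j-1$. Hence $(L-1)\sum_jq_j\le2$, so each agent's shares sum to at most 1.

Every plan within distance $s$ of $a$ lies in a group of share at least
$$p_s=\frac{(L-1)\kappa'_s}2\ge\max\Bigl\{\frac{L\kappa_s}8,\ \frac1{4K}\Bigr\}.$$
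Thus $R\ge\sqrt{p_s}\,r^s$. Apply Lemma 5 with $G=1$ and tolerance $\varepsilon'=\varepsilon\sqrt{p_s}$. The claim follows from $\varepsilon'^2\ge\varepsilon^2L\kappa_s/8$ and $J_{\varepsilon'}\le J_*$. ∎

### Proof of Corollary 1

Let $\omega$ denote leaf rewards, extended additively to sets. Let $U$ and $O$ be the sets of leaves occupied under $a$ and under an optimal joint plan. Reserve one agent of $a$ on each leaf of $U\cap O$. At least $|O\setminus U|$ agents remain, so we can assign a distinct one to each $o\in O\setminus U$.

Moving only that agent to $o$ gains $\omega(o)$. It loses the reward of its old leaf only if it was alone there, and in that case the leaf lies in $U\setminus O$. Summing over $o$,
$$Nr^1(a)\ge\omega(O\setminus U)-\omega(U\setminus O)=r^N(a).$$
Since $r^1$ is a multiple of $1/D$, any plan with $r^1\le1/(2D)$ is optimal. Apply Theorem 2 with $\varepsilon=1/(2D)$ and $G=N$. ∎

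### Proof of Corollary 2

We include the short calculation behind the guarantee of Filmus and Ward (2014). Treat plans of different agents as distinct elements, and write $g(\ell\mid U)=g(U\cup\{\ell\})-g(U)$. Let $a_q$ keep each plan of $a$ independently with probability $q$. Define
$$f_a(q)=\mathbb E\,g(a_q),\qquad\Phi(a)=\int_0^1\frac{e^q}{e-1}\,\frac{f_a(q)}q\,dq .$$
If $b$ and $a$ differ only in agent $n$, then
$$\Phi(b)-\Phi(a)=\int_0^1\frac{e^q}{e-1}\,\mathbb E\bigl[g(b^n\mid a_q^{-n})-g(a^n\mid a_q^{-n})\bigr]\,dq .$$
This is the mean of the modified comparison, which lies in $[-1,1]$. So $\Phi$ has range at most $N$. The proof of (2) uses only comparisons, and it therefore applies to $\Phi$.

Suppose that no agent can raise $\Phi(a)$ by more than $\varepsilon$, and let $o$ be an optimal joint plan for $g$. Multilinearity gives
$$\sum_n\mathbb E\,g(a^n\mid a_q^{-n})=f_a'(q).$$
Submodularity and monotonicity give
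$$\sum_n\mathbb E\,g(o^n\mid a_q^{-n})\ge\sum_n\mathbb E\,g(o^n\mid a_q)\ge g^*-f_a(q).$$
Summing the changes in $\Phi$ over the $N$ deviations $a^n\to o^n$,
$$N\varepsilon\ge g^*-\int_0^1\frac{e^q}{e-1}\bigl(f_a(q)+f_a'(q)\bigr)\,dq=g^*-\frac e{e-1}\,g(a).$$
Rearranging proves the claim. ∎
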